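\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\S}{\mathcal{S}}
\newcommand{\pareto}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ep}{\varepsilon}
\newcommand{\challenge}{\textsf{Challenge}\xspace}
\newcommand{\audit}{\textsf{Audit}\xspace}
\newcommand{\sweep}{\textsf{Sweep}\xspace}
\newcommand{\bounty}{\textsf{BountyBandits}\xspace}
\newcommand{\adaptive}{\textsf{AdaptiveBounty}\xspace}

\title{Bounty Bandits: the Sample Complexity of Dueling on a Poset}
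\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant, how many duels are needed to find the Pareto front of a poset of $K$ arms using $\Delta$-decoys. For a poset of width $w$ and an error probability $\delta$, Audiffren and Ralaivola gave the bound $O(Kw\log(K/\delta)/\Delta^2)$. Our algorithm, \bounty, uses $O((Kp+K\log(1/\delta)+p^2\log(p/\delta))/\Delta^2)$ duels, where $p\le w$ is the unknown size of the front, and we prove a matching minimax lower bound. Both upper bounds rely on the decoys revealing the direction of a comparison, and we show that this condition cannot simply be dropped. A second algorithm, \adaptive, works with arbitrary decoys and pays for each dominated arm according to its own gap. No stochastic transitivity is assumed.
\end{abstract}

\section{Introduction}

\paragraph{Shortlisting from noisy votes.}
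A service that wants a default shortlist for its new users may ask existing users to vote on pairs of items. Some pairs have a better and a worse member. Others consist of items so different that the votes split evenly. The natural shortlist contains every item that no other item surpasses. It is usually far smaller than the catalogue, so most votes are spent on items that will be discarded. We ask how few votes suffice to get the shortlist exactly right.

\paragraph{Dueling bandits on posets.}
\citet{AR16,AR17} formalized this question by extending the dueling bandits of \citet{Yue12} to partially ordered sets. Duels alone cannot separate two incomparable arms from two very close ones. They therefore gave each arm a \emph{decoy}, a degraded copy that the arm beats with probability at least $1/2+\Delta$. For $K$ arms, width $w$ and $N\ge1$ peeling epochs, their \textsf{UnchainedBandits} algorithm finds the Pareto front with probability $1-\delta$ in
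\begin{equation}\label{eq:old}
O\big(Kw\log(NK^2/\delta)/\Delta^2\big)
\end{equation}
duels. To our knowledge, this is still the best published bound for the problem. One can replace $w$ by the size $p$ of the front by repeating each query of the noiseless algorithm of \citet{Cla94}. In both approaches every comparison is made with high confidence, so the cost of searching is multiplied by the cost of being sure.

\paragraph{Keys: deferred confidence and bounties.}
We separate these two costs. First, we use a comparison that typically gives up early, and pays for high confidence only when it is about to eliminate an arm. Second, we let eliminations finance the search. An arm that eliminates another earns a \emph{bounty}, which is the right to challenge more arms, and the search stops when its credit runs out. A search run with unsuitable parameters then costs little, which lets us adapt to the size of the front and to the gaps at the same time.

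\paragraph{Contributions.}
Let
\[
\Phi(K,p,\delta)=Kp+K\log(1/\delta)+p^2\log(p/\delta).
\]
Our main result is that the minimax number of duels is $\Theta(\Phi(K,p,\delta)/\Delta^2)$. \bounty achieves this without knowing $p$ or $w$ (Theorem~\ref{thm:main}). For $\delta\le1/16$ and $\Delta\le1/4$, no algorithm does better, even on posets of width at most $p$ (Theorem~\ref{thm:lower}). These results concern \emph{oriented} decoys, a condition that is implicit in \eqref{eq:old} and is met by the decoys that Audiffren and Ralaivola construct. For arbitrary decoys, \adaptive pays $O((p+\ell)/G_x^2)$ duels for a dominated arm $x$ of gap $G_x$, where $\ell$ is a logarithmic term, plus the cost of checking the front (Theorem~\ref{thm:gap}). We also prove a lower bound for every profile of gaps in $[\Delta,1/4]$.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:contrib} presents the algorithms, their guarantees and the lower bounds. Section~\ref{sec:related} discusses earlier work and the ideas we take from it. The longer proofs are in the appendix.

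\section{Problem Statement: Duels, Decoys and Gaps}\label{sec:problem}

\subsection{Reminders on Posets}

Let $(\S,\succcurlyeq)$ be a finite poset with $K\ge2$ elements, called arms. We write $a\succ x$ when $a\succcurlyeq x$ and $a\ne x$, and $a\parallel x$ when $a$ and $x$ are incomparable.

\begin{definition}[Pareto front and width]
An arm $x$ is \emph{dominated} if $a\succ x$ for some arm $a$. The other arms form the \emph{Pareto front} $\pareto$, whose size is denoted by $p$. The \emph{width} is the largest number of pairwise incomparable arms.
\end{definition}

Every dominated arm lies below an arm of $\pareto$. The width is at least $p$, and it may be $K-1$ when $p=1$. Throughout, logarithms are natural unless a base is shown, $\delta\in(0,1/2]$, and $C$ is a universal constant that may change from line to line.

\subsection{Dueling Bandits with Decoys}

We use the partially observable model of \citet{AR16}. Each arm $x$ comes with an additional item $x'$, and the order extends to these $2K$ items. At each step the agent chooses two items $a,b$ and observes an independent duel, which $a$ wins with probability $1/2+\gamma_{ab}$. The parameters $\gamma_{ab}=-\gamma_{ba}\in(-1/2,1/2)$ are unknown.

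\begin{assumption}[Order compatibility]
$\gamma_{ab}>0$ if and only if $a\succ b$. In particular, $\gamma_{ab}=0$ when $a\parallel b$.
\end{assumption}

\begin{assumption}[$\Delta$-decoys]\label{ass:decoy}
There is a known $\Delta\in(0,1/2)$ such that, for every arm $x$, $a\succcurlyeq x$ implies $\gamma_{ax'}\ge\Delta$, and $a\parallel x$ implies $a\parallel x'$.
\end{assumption}

\paragraph{Problem statement.}
Given $\delta$ and $\Delta$, the agent must, with probability at least $1-\delta$, stop within $T$ duels and return $\pareto$. We look for the smallest possible $T$.

\subsection{Orientation and Gaps}

\begin{definition}[Oriented and canonical decoys]
The decoys are \emph{oriented} if $\gamma_{ax'}\le0$ for all arms $x\succ a$. They are \emph{canonical} if $\gamma_{ax'}=\max(\gamma_{ax},\Delta)$ for all arms $a\succcurlyeq x$, and $x'$ is incomparable to every other item.
\end{definition}

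Canonical decoys are those built by \citet{AR16}, and they are oriented. The decoy comparison of that paper concludes $a\succ x$ when $a$ beats $x'$, so it presupposes orientation. Assumption~\ref{ass:decoy} alone does not give \eqref{eq:old}, or any other bound in terms of $K$, $\Delta$ and $\delta$.

\begin{proposition}[Unoriented decoys]\label{prop:orient}
For each $u\in(0,1/4]$, there are two instances with $K=2$, satisfying both assumptions, such that finding $\pareto$ on each within $T$ duels with probability $3/4$ requires $T\ge1/(32u^2)$.
\end{proposition}
\begin{proof}
Let both arms $a,b$ beat both decoys with parameter $\Delta$, let $a'\parallel b'$, and take $\gamma_{ab}=\pm u$. The two instances have different fronts, and the Kullback--Leibler divergence between them is at most $16u^2$ per duel. Pinsker's inequality gives $1/2\le\sqrt{8Tu^2}$.
\end{proof}

The following quantities cover oriented and unoriented decoys together.

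\begin{definition}[Margin and gap]
The \emph{margin} of an arm $a$ over an arm $x\neq a$, and the \emph{gap} of a dominated arm $x$, are
\[
g(a,x)=\max\big\{\gamma_{ax},\ \min(\gamma_{ax'},\,\Delta-\gamma_{xa'})\big\},
\qquad G_x=\max_{a\in\pareto}g(a,x).
\]
\end{definition}

\begin{proposition}\label{prop:margin}
We have $g(a,x)>0$ if and only if $a\succ x$. All gaps are therefore positive. If the decoys are oriented, all gaps are at least $\Delta$.
\end{proposition}
\begin{proof}
If $a\parallel x$, then $\gamma_{ax}=\gamma_{ax'}=0$. If $x\succ a$, then $\gamma_{ax}<0$ and $\gamma_{xa'}\ge\Delta$. In both cases $g(a,x)\le0$. If $a\succ x$, then $\gamma_{ax}>0$ and $\gamma_{ax'}\ge\Delta$, and orientation adds $\Delta-\gamma_{xa'}\ge\Delta$.
\end{proof}

\section{Contributions}\label{sec:contrib}

We first describe two ways of comparing arms, then the two algorithms built on them, and finally the lower bounds. We have not optimized the constants.

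\subsection{Challenges and Audits}

Let $\hat g_m(a,x)$ be the estimate of $g(a,x)$ obtained by estimating each of $\gamma_{ax}$, $\gamma_{ax'}$ and $\gamma_{xa'}$ from $m$ fresh duels. Call it \emph{$u$-accurate} if all three errors are smaller than $u$ in absolute value. In that case $|\hat g_m-g|<u$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeffding}
\proba\big(\hat g_m(a,x)\text{ is not $u$-accurate}\big)\le6e^{-2mu^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{\challenge$(a,x,\ep,L,n)$}\label{alg:challenge}
\begin{algorithmic}
\STATE \textbf{Given} arms $a\ne x$, a precision $\ep\in(0,1]$, integers $L,n\ge1$
\STATE Set $s=\max(1,L/n)$ and $J=\lceil\log_{16}(L/s)\rceil$
\FOR{$k=0,\dots,J$}
\STATE Set $m_k=\lceil2^{11}s\,16^k/\ep^2\rceil$ and $\theta_k=(1+2^{-k})\ep/4$
\STATE \textbf{If} $\hat g_{m_k}(a,x)<\theta_k$, stop and \textbf{reject}
\ENDFOR
\STATE \textbf{Accept}
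\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:challenge} looks for evidence that $a\succ x$. As in the coin search of \citet{GM16}, its sample sizes grow while its thresholds decrease. A late rejection requires two consecutive estimates to disagree, which is unlikely whatever the margin.

\begin{proposition}[Challenges]\label{prop:challenge}
Let $Y=s16^k$ if \challenge rejects at a stage $k\ge1$, and $Y=0$ otherwise. Let $\lambda=4^{-J}$.
\begin{enumerate}
\item[(a)] If $g(a,x)\le0$, it accepts with probability at most $6e^{-256L}$.
\item[(b)] If $g(a,x)\ge\ep$, it rejects with probability at most $e^{-13s}$.
\item[(c)] For any margin, it uses at most $C\ep^{-2}(s+Y+L\mathbf 1_{\mathrm{accept}})$ duels, and $\Esp e^{\lambda Y}\le e^{\lambda}$.
\end{enumerate}
\end{proposition}

The proof is in the appendix. When few arms remain, we compare all of them. For $\eta\in(0,\Delta]$ and $L\ge1$, the procedure \audit$(A,\eta,L)$ computes $\hat g_m(a,x)$ with $m=\lceil2L/\eta^2\rceil$ for all ordered pairs of distinct arms of $A$. It deletes each $x$ such that $\hat g_m(a,x)\ge\eta/2$ for some $a$, and returns the survivors. The audit is \emph{conclusive} if, for every ordered pair $(a,x)$ of distinct survivors, the estimate of $\gamma_{ax'}$ used in $\hat g_m(a,x)$ is below $\Delta/2$.

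\begin{proposition}[Audits]\label{prop:audit}
An audit uses at most $C|A|^2L/\eta^2$ duels. If $\pareto\subseteq A$, then with probability at least $1-6|A|^2e^{-L}$ it keeps all of $\pareto$, deletes every dominated arm with $G_x\ge\eta$, and is conclusive if and only if it returns exactly $\pareto$.
\end{proposition}
\begin{proof}
By \eqref{eq:hoeffding}, all estimates are $\eta/2$-accurate with the stated probability. The claims on deletions then follow from Proposition~\ref{prop:margin}. Distinct arms $a,x\in\pareto$ have $\gamma_{ax'}=0$, while a dominated survivor $x$ has $\gamma_{ax'}\ge\Delta$ for some $a\in\pareto$. Since $\eta\le\Delta$, this gives the last claim.
\end{proof}

\subsection{\bounty}

\begin{algorithm}[ht]
\caption{\sweep$(A,\ep,q,L)$}\label{alg:sweep}
\begin{algorithmic}
\STATE \textbf{Given} $A\subseteq\S$, a precision $\ep\in(0,1]$, integers $q,L\ge1$
\STATE Set $n=|A|$ and declare all arms of $A$ alive
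\IF{$L\ge n$}
\STATE For each $(a,x)\in A^2$ in turn, let $a$ attack $x$
\ELSE
\STATE $V\leftarrow64nL$
\WHILE{$V>0$}
\STATE Start a \emph{streak}: $V\leftarrow V-1$, $v\leftarrow1$, and draw $a$ uniformly from $A$
\WHILE{$v>0$}
\STATE $v\leftarrow v-1$. Draw $x$ uniformly from $A$ and let $a$ attack $x$
\STATE \textbf{If} this attack kills $x$, set $v\leftarrow v+64q$ and $V\leftarrow V+1024q$
\ENDWHILE
\ENDWHILE
\ENDIF
\STATE \textbf{Return} the arms that are alive
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\bounty}\label{alg:bounty}
\begin{algorithmic}
\STATE \textbf{Given} $\S$, $\delta$, $\Delta$. Set $q_0=\lceil\log(1/\delta)\rceil$
\FOR{$q=q_0,2q_0,4q_0,\dots$}
\STATE $A\leftarrow\S$, $r\leftarrow0$
\REPEAT
\STATE $r\leftarrow r+1$, then $A\leftarrow\sweep(A,\Delta,q,\lceil\log(20q^3/\delta)\rceil+r)$
\UNTIL{the last sweep killed at most a quarter of its input}
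\STATE \textbf{If} $|A|\le2q$, \textbf{return} $\audit(A,\Delta,\log(12|A|^2/\delta))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm subroutine.}
In Algorithm~\ref{alg:sweep}, an \emph{attack} of $a$ on $x$ does nothing if $x=a$ or if $x$ is already dead. Otherwise it runs \challenge$(a,x,\ep,L,n)$, and \emph{kills} $x$ if the challenge accepts. All draws are from the input set $A$, dead arms included, and dead arms may attack. The parameter $q$ is a guess for $p$. Each kill pays a bounty into two accounts: $v$ keeps the current attacker in play, and $V$ pays for trying new attackers. Sweeps and audits return at once on an empty input.

\bounty (Algorithm~\ref{alg:bounty}) repeats sweeps for as long as they are productive. If too many arms are left, it doubles its guess and starts again.

\begin{theorem}\label{thm:main}
Suppose that the decoys are oriented or, more generally, that all gaps are at least $\Delta$. With probability at least $1-\delta$, \bounty returns $\pareto$ after at most
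\begin{equation}\label{eq:main}
\frac{C}{\Delta^2}\left(Kp+K\log\frac1\delta+p^2\log\frac p\delta\right)
\end{equation}
duels.
\end{theorem}

The theorem rests on the next proposition, which is proved in the appendix. Say that a nonempty set $A$ is \emph{$(q,\ep)$-covered} if there is $B\subseteq A$, with $|B|\le q$, such that at least half of the arms $x\in A$ satisfy $g(b,x)\ge\ep$ for some $b\in B\setminus\{x\}$.

\begin{proposition}[Sweeps]\label{prop:sweep}
Let $E$ be the number of arms killed by \sweep$(A,\ep,q,L)$, and let $n=|A|$.
\begin{enumerate}
\item[(a)] Each given arm of $\pareto\cap A$ is killed with probability at most $qe^{-L}$.
\item[(b)] With probability at least $1-e^{-L}$, the sweep uses at most $C(nL+qE)/\ep^2$ duels.
\item[(c)] If $A$ is $(q,\ep)$-covered, then $E>n/4$ with probability at least $1-e^{-L}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
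For each guess $q$, fix a set $\pareto_q\subseteq\pareto$ of size $\min(p,2q+1)$. Call a sweep \emph{faulty} if it kills an arm of $\pareto_q$, exceeds the bound in (b), or has a $(q,\Delta)$-covered input and $E\le n/4$. Given the past, sweep $r$ of guess $q$ is faulty with probability at most
\[
\big((2q+1)q+2\big)e^{-L}\le5q^2e^{-L}\le\delta e^{-r}/(4q).
\]
These bounds sum to less than $\delta/2$. The audit is run at most once, and Proposition~\ref{prop:audit} fails for it with probability at most $\delta/2$. Assume that none of these failures occurs.

\emph{Correctness.} If the audit is reached at guess $q$, then $\pareto_q\subseteq A$ and $|A|\le2q$. This forces $\pareto_q=\pareto$. As all gaps are at least $\Delta$, the audit returns $\pareto$.

\emph{Termination.} If $q\ge p$, then $\pareto$ stays in $A$, and any input of size at least $2p$ is $(q,\Delta)$-covered with $B=\pareto$. The last sweep of this guess thus has an input of size less than $2p$, and the audit is reached. Hence the final guess $q^*$ is at most $\max(q_0,2p)$. The audited set has at most $2p$ arms: we have just shown this when $q^*\ge p$, and otherwise it follows from $|A|\le2q^*$.

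\emph{Cost.} The input of sweep $r$ has at most $(3/4)^{r-1}K$ arms. Since $q\ge\log(1/\delta)$, the sweeps of guess $q$ cost at most
\[
\frac{CK}{\Delta^2}\sum_{r\ge1}(3/4)^{r-1}\big(q+\log(q/\delta)+r\big)\le\frac{CKq}{\Delta^2}.
\]
All guesses together cost at most $CKq^*/\Delta^2$, and the audit costs at most $Cp^2\log(p/\delta)/\Delta^2$.
\end{proof}

\paragraph{Size of the improvement.}
Up to a constant, \eqref{eq:main} never exceeds \eqref{eq:old}, and it can be much smaller even when $p=w$. For $\delta=1/K$ and $\log K\le p\le K/\log K$, it is $O(Kp/\Delta^2)$, with no logarithm. For $p=w=\log(1/\delta)=\sqrt K$, it is of order $K^{3/2}/\Delta^2$ instead of $K^2/\Delta^2$.

\subsection{\adaptive}

We now drop the orientation condition and take advantage of large gaps. Neither the right precision nor the right bounty is known. However, in Proposition~\ref{prop:sweep}(b) the bounty is paid only for actual kills. Algorithm~\ref{alg:adaptive} can therefore try all precisions at a common price $4^tL_t$ per kill, and lose only a constant factor.

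\begin{algorithm}[ht]
\caption{\adaptive}\label{alg:adaptive}
\begin{algorithmic}
\STATE \textbf{Given} $\S$, $\delta$, $\Delta$. Set $A\leftarrow\S$
\FOR{level $t=1,2,\dots$}
\STATE Set $L_t=\lceil\log(14K^3t^3/\delta)\rceil$
\REPEAT
\STATE Run a \emph{round}: for $j=1,\dots,t$, set $A\leftarrow\sweep(A,2^{-j},\min(K,4^{t-j}L_t),L_t)$
\UNTIL{the last round killed at most a quarter of its input}
\STATE Set $\eta=2^{-t}\sqrt{|A|}$
\STATE \textbf{If} $\eta\le\Delta$, set $A\leftarrow\audit(A,\eta,L_t)$, and \textbf{return} $A$ if this audit is conclusive
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gap}
Let $\ell(u)=\log\big(K\log(e/u)/\delta\big)$, and let $\Delta_*$ be the minimum of $\Delta$ and of all the gaps. For arbitrary $\Delta$-decoys, with probability at least $1-\delta$, \adaptive returns $\pareto$ after at most
\begin{equation}\label{eq:gap}
C\left(\sum_{x\notin\pareto}\frac{p+\ell(G_x)}{G_x^2}+\frac{p^2\,\ell(\Delta_*)}{\Delta_*^2}\right)
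\end{equation}
duels.
\end{theorem}

The proof is in the appendix. For oriented decoys, $\Delta_*=\Delta$. In that case, running the two algorithms in alternation with confidence parameter $\delta/2$, and keeping the first answer, achieves the smaller of \eqref{eq:main} and \eqref{eq:gap}.

\subsection{Lower Bounds}

Call an algorithm \emph{$\delta$-correct} if, on every instance with $K$ arms and canonical $\Delta$-decoys, it stops and returns $\pareto$ with probability at least $1-\delta$. It may be randomized and may duel any two items. Let $\tau$ be its number of duels.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following holds for all $K\ge2$, $\delta\le1/16$, $\Delta\le1/4$ and all $\delta$-correct algorithms.
\begin{enumerate}
\item[(i)] Let $1\le p\le K$ and $G_{p+1},\dots,G_K\in[\Delta,1/4]$. Some instance with canonical decoys, width $p$, front $\{1,\dots,p\}$ and these gaps satisfies, with probability at least $1/8$,
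\[
\tau>c\left(\sum_{x>p}\frac{p+\log(1/\delta)}{G_x^2}+\frac{p(p-1)\log(1/\delta)}{\Delta^2}\right).
\]
\item[(ii)] Let $1\le w\le K$. Some instance with canonical decoys and width at most $w$ satisfies $\tau>c\,\Phi(K,w,\delta)/\Delta^2$ with probability at least $1/8$.
\end{enumerate}
\end{theorem}

\paragraph{Optimality.}
Since $1/8>\delta$, these bounds apply to guarantees that hold with probability $1-\delta$. They also apply to $\Esp\tau$. As $\Phi$ increases in its second argument, Theorems~\ref{thm:main} and~\ref{thm:lower}(ii) show that the minimax complexity with oriented decoys is $\Theta(\Phi(K,w,\delta)/\Delta^2)$. This holds both over posets of width at most $w$ and over posets with at most $w$ maximal arms. For $p\ge2$, part (i) matches \eqref{eq:gap} for every profile of gaps in $[\Delta,1/4]$, except that $\ell$ is replaced by $\log(1/\delta)$. The two agree up to a constant whenever $\delta\le1/(K\log(e/\Delta))$.

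\section{Related Works}\label{sec:related}

The closest work is that of \citet{AR16,AR17}, to whom the model, the use of decoys and the bound \eqref{eq:old} are due; see also the survey of \citet{Ben21}. They bound the regret as well, which we do not study. \citet{Che26} identify Pareto sets in a different model, where each duel concerns one of several objectives.

With exact comparisons, \citet{Das11} showed that finding the maximal elements takes $\Theta(Kw)$ queries, and \citet{Fan26} determined the zero-error randomized leading constant for fixed $w$. \citet{Cla94} needs only $O(Kp)$ queries, which \citet{Tur26} proved optimal. The term $Kp$ in $\Phi$ is the counterpart of these results. For a total order with constant noise, \citet{Fei94} showed that finding the maximum takes $\Theta(K\log(1/\delta))$ comparisons, in agreement with $\Phi(K,1,\delta)$. Output-sensitive algorithms for noisy skylines \citep{GrM15,Gro17} use comparisons of individual coordinates, which an abstract poset does not offer. Guessing the output size is a standard device in that literature.

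When $p=1$, the task is to identify a Condorcet winner. \citet{Mai24} obtained a sum of inverse squared gaps for that task, up to logarithmic factors. \citet{Saa26} refined it by using informative duels between suboptimal arms, a refinement that Theorem~\ref{thm:gap} does not include. Both works assume that one arm beats all the others.

Several of our tools have precedents. \challenge adapts the staged test of \citet{GM16}. Abandoning a candidate when a random walk hits a barrier appears in \citet{CK14}, and letting a champion accumulate a sampling budget appears in \citet{AW20}. Shrinking the active set geometrically follows \citet{Eve06} and \citet{Kar13}. What we add is the sweep with two accounts funded by eliminations, and its analysis. Our lower bounds use the random chains of \citet{Das11} and standard changes of measure \citep{Aue02,Kau16}. The term $p^2\log p$ is of the same nature as the logarithmic overheads in the noisy computation of Boolean functions \citep{Fei94,GLX26}.

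\section{Conclusion}

With oriented decoys, the minimax cost of finding the Pareto front is $\Delta^{-2}$ times a sum of three terms: $Kp$ to find a dominating arm for each dominated one, $K\log(1/\delta)$ to confirm these eliminations, and $p^2\log(p/\delta)$ to check the arms that remain. Two questions are left open. Can the $\log K$ in Theorem~\ref{thm:gap} be removed from the sum when $p$ is unknown? Can bounties also reduce the regret? For the second, the obstacle is that a poor arm may enjoy a long streak.

\appendix
\section{Appendix: Extended Proofs}

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $z>0$ with probability at most $1/z$.

\subsection*{Proof of Proposition~\ref{prop:challenge}}

Since $L/s=\min(L,n)\ge1$, we have
\begin{equation}\label{eq:J}
L\le s16^J\le16L\qquad\text{and}\qquad1/\lambda=4^J\le4\sqrt n.
\end{equation}
Let $u_k=2^{-k-4}\ep$ and $z_k=s4^k$. Call stage $k$ \emph{bad} if it is run and its estimate is not $u_k$-accurate. By \eqref{eq:hoeffding}, this has probability at most $6e^{-16z_k}\le e^{-14z_k}$.

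(a) Acceptance requires an error larger than $\ep/4$ at stage $J$. By \eqref{eq:hoeffding} and \eqref{eq:J}, this has probability at most $6\exp(-256s16^J)\le6e^{-256L}$.

(b) All thresholds are at most $\ep/2$, so rejection requires a bad stage. This has probability at most $\sum_{k\ge0}e^{-14z_k}\le2e^{-14s}\le e^{-13s}$.

(c) Stages $0$ to $k$ use at most $Cs16^k/\ep^2$ duels. With \eqref{eq:J}, this gives the bound on the cost. If the challenge rejects at stage $k\ge1$, the estimates of stages $k-1$ and $k$ differ by more than
\[
\theta_{k-1}-\theta_k=2^{-k-2}\ep>u_{k-1}+u_k.
\]
One of these two stages is then bad, which has probability at most $2e^{-14z_{k-1}}\le e^{-3z_k}$. For $k\le J$ we have $\lambda s16^k\le z_k$ and $s16^k\le z_k^2\le e^{z_k}$. Using $e^y-1\le ye^y$, we get
\[
\Esp e^{\lambda Y}-1\le\sum_{k=1}^J\lambda s16^k\,e^{z_k}e^{-3z_k}\le\lambda\sum_{k\ge1}e^{-z_k}\le\lambda.
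\]
Hence $\Esp e^{\lambda Y}\le e^\lambda$. \qed

\subsection*{Proof of Proposition~\ref{prop:sweep}}

We apply the following classical ruin estimate to each of the two accounts.

\begin{lemma}\label{lem:ruin}
Let $Z_1,Z_2,\dots\in\{0,1\}$ be an adapted sequence such that $Z_t=1$ with conditional probability at least $\rho>0$ given the past. For $v_0>0$,
\[
\proba\Big(\exists t:\ t\ge v_0+\frac2\rho\sum_{i\le t}Z_i\Big)\le e^{-\rho v_0/2}.
\]
\end{lemma}
\begin{proof}
The conditional expectation of $e^{\rho/2-Z_t}$ is at most $e^{\rho/2}(1-\rho/2)\le1$. So $\exp(\rho t/2-\sum_{i\le t}Z_i)$ is a supermartingale, and on the event considered it reaches $e^{\rho v_0/2}$.
\end{proof}

We may assume $n\ge1$. Let $M$ be the number of attacks. If $L\ge n$, then $M=n^2$ and $s=L/n$. If $L<n$, then $s=1$, there are $64nL+1024qE$ streaks, and a streak with $i$ kills makes $1+64qi$ attacks. In both cases,
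\begin{equation}\label{eq:attacks}
M\le sM\le64nL+1088qE,\qquad\text{with }E\le n.
\end{equation}

\paragraph{Part (a).}
Fix $y\in\pareto\cap A$. If $L\ge n$, it is attacked $n\le L$ times. Otherwise each attack targets $y$ with conditional probability $1/n$, so by \eqref{eq:attacks} it is attacked at most $1152qL$ times in expectation. Every margin over $y$ is at most $0$. By Proposition~\ref{prop:challenge}(a), $y$ is killed with probability at most $1152qL\cdot6e^{-256L}\le qe^{-L}$.

\paragraph{Part (b).}
Let $Y_i$ be the variable $Y$ of the $i$-th attack, with $Y_i=0$ if no challenge is run or if $i>M$. All challenges of the sweep share the same $\lambda$. By Proposition~\ref{prop:challenge}(c), $\exp(\lambda\sum_{i\le t}(Y_i-1))$ is a supermartingale. Hence, with probability at least $1-e^{-L}$,
\[
\sum_{i\le M}Y_i\le M+L/\lambda\le M+4\sqrt n\,L.
\]
The number of duels is then at most $C\ep^{-2}(sM+M+4\sqrt nL+LE)$, and \eqref{eq:attacks} gives the claim.

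\paragraph{Part (c).}
Fix $B\subseteq A$ with $|B|\le q$, a set $D\subseteq A$ with $|D|\ge n/2$, and a map $b:D\to B$ with $g(b(x),x)\ge\ep$ for all $x\in D$.

\smallskip\noindent\emph{Case $L\ge n$.} Draw in advance the outcomes of the independent challenges $(b(x),x)$, $x\in D$. If $E\le n/4$, at least $n/4$ arms of $D$ survive, and their challenges all reject. By Proposition~\ref{prop:challenge}(b) and a union bound over subsets of $D$, this has probability at most $2^ne^{-13sn/4}=2^ne^{-13L/4}\le e^{-L}$.

\smallskip\noindent\emph{Case $L<n$.} Call a streak \emph{long} once it has killed at least $n/(16q)$ arms. We first show that a streak starting with at most $n/4$ dead arms becomes long with conditional probability at least $1/(32n)$.

The \emph{share} of $a\in B$ is the current number of living arms $x\in D$ with $b(x)=a$. Call $a$ \emph{rich} if its share at the start of the streak is at least $n/(8q)$. At that time the shares sum to at least $n/4$, and those of the arms that are not rich sum to at most $n/8$. So at least $n/8$ pairs $(b(x),x)$ have $x$ alive and $b(x)$ rich. The first attack of the streak is uniform on $A^2$. It uses such a pair with probability at least $1/(8n)$, and then kills with probability at least $1/2$.

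Condition on such a first attack and kill, after which $v=64q$. Let $Z_t$ indicate that the $t$-th subsequent attack kills, and set $Z_t=1$ if the streak has ended or become long before that attack. Until the streak is long, the share of its attacker exceeds $n/(8q)-n/(16q)=n/(16q)$. So Lemma~\ref{lem:ruin} applies with $\rho=1/(32q)$. If the streak ends after the $t$-th subsequent attack without being long, then $t=64q+64q\sum_{i\le t}Z_i$. By the lemma with $v_0=64q$, this happens for some $t$ with probability at most $1/e$. The streak is therefore long with probability at least $(1-1/e)/(16n)\ge1/(32n)$.

Now let $Z'_t$ indicate that the $t$-th streak is long, and set $Z'_t=1$ if, before that streak, the sweep has ended or more than $n/4$ arms are dead. Lemma~\ref{lem:ruin} applies with $\rho=1/(32n)$. Each long streak adds at least $1024q\cdot n/(16q)=64n=2/\rho$ to $V$. If the sweep ends after $t$ streaks with $E\le n/4$, then $t\ge64nL+(2/\rho)\sum_{i\le t}Z'_i$. By the lemma with $v_0=64nL$, we get $\proba(E\le n/4)\le e^{-L}$. \qed

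\subsection*{Proof of Theorem~\ref{thm:gap}}

\paragraph{Good event.}
Every round of a level except the last kills an arm. So level $t$ has at most $2K$ rounds and $2Kt$ sweeps. Given the past, a sweep kills an arm of $\pareto$, or violates the conclusion of Proposition~\ref{prop:sweep}(b) or (c), with probability at most $(K^2+2)e^{-L_t}\le2K^2e^{-L_t}$. Proposition~\ref{prop:audit} fails for the audit with probability at most $6K^2e^{-L_t}$. The total for level $t$ is at most $7K^3te^{-L_t}\le\delta/(2t^2)$, and the sum over $t$ is less than $\delta$. Assume that no failure occurs. Then $\pareto\subseteq A$ throughout, and the only possible output is $\pareto$.

\paragraph{Cost of a level.}
Consider a round of level $t$ with $n$ input arms, in which sweep $j$ kills $E_j$ arms. Since $\sum_jE_j\le n$, the round costs at most
\[
C\sum_{j=1}^t4^j\big(nL_t+4^{t-j}L_tE_j\big)\le C4^tL_tn.
\]
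The input shrinks by a factor of at least $4/3$ from one round to the next, and the audit costs at most $C4^tL_t|A|$. So level $t$ costs at most $C4^tL_tn_t$, where $n_t$ is the size of $A$ when the level starts.

\paragraph{Progress.}
For $x\notin\pareto$, let $j_x=\lceil\log_2(1/G_x)\rceil\ge2$, and let $t_x$ be the least $t\ge j_x$ such that $4^{t-j_x}L_t\ge p$. Put $U_t=\pareto\cup\{x\notin\pareto:t_x>t\}$, so that $U_0=\S$. We claim that
\begin{equation}\label{eq:progress}
|A|\le2|U_t|\quad\text{after the last round of level }t.
\end{equation}
This is clear if $U_t=\S$. Otherwise let $j=\max\{j_x:x\notin U_t\}$. Then $j\le t$, $\min(K,4^{t-j}L_t)\ge p$, and every arm outside $U_t$ has gap at least $2^{-j}$. Let $A'$ be the input of sweep $j$ in the last round. If $|A'|\ge2|U_t|$, then $A'$ is covered for the parameters of that sweep, with $B=\pareto$. The sweep would leave fewer than $3|A'|/4$ arms, so the round would kill more than a quarter of its input and would not be the last. This proves \eqref{eq:progress}.

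\paragraph{Termination.}
Let $t^*$ be the least integer with $4^{t^*}\ge4p/\Delta_*^2$. Since $4^{j_x}\le4/G_x^2$, we have $4^{t^*-j_x}\ge p$, and hence $t_x\le t^*$, for all $x\notin\pareto$. If level $t^*$ is reached, \eqref{eq:progress} gives $|A|\le2p$, so $\eta\le\Delta_*$. The audit is then run, deletes all dominated arms, and is conclusive.

\paragraph{Total cost.}
We have $n_t\le2|U_{t-1}|$, and a dominated arm $x$ belongs to $U_{t-1}$ exactly when $t\le t_x$. The number of duels is therefore at most
\[
C\sum_{t=1}^{t^*}4^tL_t|U_{t-1}|\le C\Big(p\,4^{t^*}L_{t^*}+\sum_{x\notin\pareto}4^{t_x}L_{t_x}\Big).
\]
Here $4^{t^*}\le16p/\Delta_*^2$ and $L_{t^*}\le C\ell(\Delta_*)$. If $t_x=j_x$, then $4^{t_x}L_{t_x}\le C\ell(G_x)/G_x^2$. Otherwise $4^{t_x-1-j_x}L_{t_x-1}<p$, and $L_{t_x}\le2L_{t_x-1}$ gives $4^{t_x}L_{t_x}\le8p\,4^{j_x}\le32p/G_x^2$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

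All instances below have canonical decoys. For $|\gamma|\le1/4$, the Kullback--Leibler divergence between the Bernoulli laws of means $1/2$ and $1/2+\gamma$ is at most $4\gamma^2$ in either direction. We use the chain rule in the following form \citep[see][]{Kau16}. For a run of bounded length, the divergence between its laws on two instances is the sum, over pairs of items, of the divergence of one duel times the expected number of such duels on the first instance.

\begin{lemma}\label{lem:change}
Consider instances $0,1,\dots,r$, with laws $\proba_0,\dots,\proba_r$, and disjoint subsets $\D^1,\dots,\D^r$ of a set $\D$ of pairs of items. Suppose that instances $i$ and $0$ differ only on $\D^i$. Suppose also that, wherever they differ, one has $\gamma=0$ and the other has $|\gamma|\le G\le1/4$. Put
\[
h=\max\{r,\tfrac1{12}\log(1/\delta)\},\qquad n(r,G)=2^{-9}h/G^2.
\]
Let $F$ be the event that the algorithm stops, has made at most $n(r,G)$ duels in $\D$, and returns a set that is not the front of instance $0$. Then $\frac1r\sum_{i=1}^r\proba_i(F)\le1/8$.
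\end{lemma}
\begin{proof}
By $\delta$-correctness, $\proba_0(F)\le\delta$. Interrupt the run just before its number of duels in $\D$ would exceed $n(r,G)$, which does not affect $F$. By monotone convergence, we may also interrupt it at a fixed, arbitrarily large time. For the interrupted run, the chain rule and the disjointness of the $\D^i$ give
\[
\sum_{i=1}^r\KL(\proba_0,\proba_i)\le2^{-7}h\qquad\text{and}\qquad\KL(\proba_i,\proba_0)\le2^{-7}h.
\]
If $h=r$, the inequalities of Pinsker and Jensen give $\frac1r\sum_i\proba_i(F)\le\delta+\sqrt{2^{-8}}\le1/8$. Otherwise $\log(1/\delta)=12h\ge12$. Data processing then gives $\proba_i(F)\log(1/\delta)-\log2\le\KL(\proba_i,\proba_0)$, so $\proba_i(F)\le(\log2+2^{-7})/12<1/8$.
\end{proof}

\paragraph{Part (i).}
Assign each arm $x>p$ an independent uniform label $\sigma_x\in\{1,\dots,p\}$. Chain $i$ consists of arm $i$ and the arms labelled $i$, with smaller indices above larger ones. Different chains are incomparable. Set $G_i=1/4$ for $i\le p$, and $\gamma_{ax}=\min(G_a,G_x)$ whenever $a\succ x$. Every such instance has the required width, front and gaps, and $\gamma_{ax'}=\gamma_{ax}$ for $a\succ x$. We apply Lemma~\ref{lem:change} in two ways.

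For an arm $x>p$, fix all the other labels. Instance $i$ is the one with $\sigma_x=i$. In instance $0$, $x$ is incomparable to all other arms. Let $\D_x$ be the set of pairs containing $x$ or $x'$. Instances $i$ and $0$ differ only on pairs of $\D_x$ whose other item is another arm of chain $i$ or its decoy. The lemma applies with $r=p$ and $G=G_x$. Put $n_x=n(p,G_x)$.

For an ordered pair $(i,j)$ of distinct arms of the front, fix all the labels and call the result instance $1$. Instance $0$ adds the relations $i\succ y$, with $\gamma_{iy}=\Delta$, for all $y$ in chain $j$. This is still a poset, because $i$ is maximal. Let $\D_{(i,j)}$ be the set of pairs formed by $i$ and an arm of chain $j$ or its decoy. The lemma applies with $r=1$ and $G=\Delta$. Put $n_{(i,j)}=n(1,\Delta)$.

Let $\alpha$ range over both kinds of indices. Let $F_\alpha$ be the event that the algorithm returns $\{1,\dots,p\}$ after at most $n_\alpha$ duels in $\D_\alpha$. This answer is wrong on each instance $0$, so $\proba(F_\alpha)\le1/8$ for the random labels. By Markov's inequality, with probability at least $3/4-\delta$ the answer is correct and
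\[
\sum_\alpha n_\alpha\mathbf 1_{F_\alpha}<\frac12\sum_\alpha n_\alpha.
\]
Each pair of items lies in at most four sets $\D_\alpha$, so on this event $4\tau>\frac12\sum_\alpha n_\alpha$. Some choice of labels gives the event probability at least $3/4-\delta\ge1/8$, which proves (i).

\paragraph{Part (ii).}
Apply (i) with $p=\min(w,\lfloor K/2\rfloor)\ge w/3$ and all gaps equal to $\Delta$. This gives a lower bound of order $K(w+\log(1/\delta))/\Delta^2$, which suffices if $w=1$ or $\log(w/\delta)<44$. In the remaining case we prove a lower bound of order $w^2\log(w/\delta)/\Delta^2$. The larger of the two bounds then gives (ii).

Let $k=\lfloor w/2\rfloor\ge w/3$. Take arms $u_1,\dots,u_k,v_1,\dots,v_k$, and place the other $K-2k$ arms in a fixed chain below $u_1$. Draw $\xi_1,\dots,\xi_k$ independently, with $\proba(\xi_i=0)=1/2$ and $\proba(\xi_i=j)=1/(2k)$ for $1\le j\le k$. Let $u_j\succ v_i$ if and only if $\xi_i=j$. There are no other relations between arms, and all positive parameters equal $\Delta$. The width is at most $2k\le w$, and $v_i\in\pareto$ exactly when $\xi_i=0$. The only duels whose law depends on $\xi$ are $(u_j,v_i)$ and $(u_j,v_i')$. We say that they have type $(i,j)$.

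Suppose that $\proba(\tau>T)<1/8$ on each of these instances, and interrupt the run after $\lfloor T\rfloor$ duels. Let $N_{ij}$ be the number of duels of type $(i,j)$. Let $\Lambda_{ij}$ be the likelihood ratio of their outcomes, for mean $1/2+\Delta$ against mean $1/2$. The likelihood of the transcript factorizes over $i$. Given the transcript and the internal randomness of the algorithm, the $\xi_i$ are therefore independent, and the odds of $\xi_i\neq0$ against $\xi_i=0$ are
\[
R_i=\frac1k\sum_{j=1}^k\Lambda_{ij}.
\]
The less likely of these two cases has posterior probability at least $\frac12e^{-|\log R_i|}$. So any answer is correct with posterior probability at most $e^{-W}$, where $W=\frac12\sum_{i=1}^ke^{-|\log R_i|}$.

Let $I=\{i:\xi_i=0\}$ and $X=\sum_{i\in I}|\log R_i|$. Condition on $\xi$ and take $i\in I$. All duels of type $(i,j)$ are fair, so optional stopping gives $\Esp R_i=1$ and $\Esp[-\log\Lambda_{ij}]\le4\Delta^2\Esp N_{ij}$. Moreover, by concavity of the logarithm,
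\[
|\log R_i|\le2R_i-\log R_i\le2R_i-\frac1k\sum_j\log\Lambda_{ij}.
\]
Summing over $i\in I$ and averaging over $\xi$ gives $\Esp X\le2k+4\Delta^2T/k$.

The events $\{\tau\le T\}$, $\{|I|\ge k/2\}$ and $\{X\le8k+16\Delta^2T/k\}$ fail with probabilities at most $1/8$, $1/2$ and $1/4$. They thus hold together with probability at least $1/8$. When they do, Jensen's inequality gives
\[
W\ge\frac{|I|}2e^{-X/|I|}\ge y:=\frac k4\exp\left(-16-\frac{32\Delta^2T}{k^2}\right).
\]
The event $\{\tau\le T,\ W\ge y\}$ is determined by the transcript and the internal randomness. Hence the algorithm errs with probability at least $(1-e^{-y})/8$. This is at most $\delta\le1/16$, so $y\le-\log(1-8\delta)\le16\delta$. Consequently,
\[
\frac{32\Delta^2T}{k^2}\ge\log\frac{k}{64\delta}-16\ge\log\frac w\delta-22\ge\frac12\log\frac w\delta.
\]
This is false for $T=k^2\log(w/\delta)/(65\Delta^2)$. For that value of $T$, some instance therefore has $\proba(\tau>T)\ge1/8$. \qed

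\end{document}
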